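# Distribution-Free Ratings: Exact Minimax Rates for Polyrating and the Bradley-Terry Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Language model leaderboards are built by fitting Bradley-Terry ratings to pairwise preferences. Dekoninck, Baader and Vechev proved that their multivariate system, Polyrating, converges to the optimal ratings. Their theorem gives no rate, assumes bounded ratings and a model that plays every other model, and covers only a split into two tasks. We replace it with a finite-sample guarantee for every distribution of games and every rating formula whose features take finitely many values. The excess logistic loss of Polyrating after $n$ games is $O(n^{-\kappa/(2\kappa-1)})$, where $\kappa$ is an explicit invariant of the formula, and no rating system achieves a better rate. The only exception is $\kappa=1$, where our bound is $O(\log^2 n/n)$. For $k\ge3$ models, $T$ tasks and large $n$, the minimax excess loss is $(kT/n)^{k/(2k-2)}$ up to universal constants, and Polyrating attains it.

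## 1 Introduction

Large language models (LLMs) are commonly compared by showing two answers to a judge and recording which is preferred (Chiang et al., 2024). A rating system turns these preferences into scores through the Bradley-Terry (BT) model (Bradley and Terry, 1952). Real preferences need not follow this model, so the natural target is the rating with the smallest expected logistic loss.

**Ratings for LLMs.** Polyrating (Dekoninck et al., 2025) adds task modifiers and bias terms to a base rating and fits them jointly by maximum a posteriori (MAP) estimation. Its main guarantee, Theorem 2 of that paper, concerns i.i.d. games divided into a task and its complement. It says that the joint fit and the two separate fits converge to the same optimal ratings, up to shifts.

**Limitations of Current Guarantees.** That theorem is asymptotic. It also assumes that the ratings remain uniformly bounded, which fails if, for example, some model never loses. Existing finite-sample theory does not settle the rate. Results specific to ratings assume that the BT model is true. General results for logistic regression give either the slow rate $n^{-1/2}$, or the rate $1/n$ with a constant that depends on the unknown distribution and can be exponential in the size of the optimal ratings (§5).

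**This Work: Distribution-Free Rates.** We determine the rate that holds uniformly over all distributions. It lies between these two. For a single leaderboard it is $n^{-3/4}$ with three models, $n^{-2/3}$ with four, and $n^{-k/(2k-2)}$ with $k$.

The exponent comes from the structure of the optimum. A game contributes noise but little curvature when its result is a large upset. At the optimal ratings, the gradients of the games form a circulation, which splits into cycles. The loss on a cycle is nearly flat only if the cycle contains two large upsets. Its other games must then have large positive rating gaps, which forces the flow around the cycle, and hence the noise, to be small. We make this trade-off exact, with cycles replaced by circuits for general features.

**Main Contributions.**

- A finite-sample bound for Polyrating with any finitely valued features, without assumptions on the distribution of games or the size of the ratings (Theorem 1).
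- A lower bound with the same exponent for every rating system and every such design with $\kappa>1$ (Theorem 2).
- The minimax excess loss up to universal constants for multi-task leaderboards (Theorem 3). The theorem of Dekoninck et al. also follows, under weaker hypotheses (Corollary 1).

## 2 Rating Systems

**Preference Datasets.** A game $g$ involves distinct models $m_0,m_1$ and has a result $r\in[0,1]$. Here $r=1$ means that $m_1$ wins and $r=1/2$ is a draw. The Polyrating rating $R^m(g)$ is linear in a parameter vector $\theta$ containing the base ratings, the shared weights and the model-specific weights. Dropping the scale factor 400, we write
$$R^{m_1}(g)-R^{m_0}(g)=\langle x(g),\theta\rangle ,\qquad x(g)\ne0 .$$

The *design* $\mathcal X$ is the set of vectors $\pm x(g)$ over all admissible games. We assume that it is finite. This allows overlapping tasks, position bias and any discretized feature. Let $N=|\mathcal X|$ and $d=\dim\operatorname{span}\mathcal X$.

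We identify a game with $(x,r)$, or equivalently with $(-x,1-r)$. The data are $n$ i.i.d. games from an arbitrary distribution $P$.

**Excess Loss.** Put $\sigma(z)=1/(1+e^{-z})$ and $\ell(z)=\log(1+e^{-z})$. The loss of a game and the excess loss of $\theta$ are
$$\mathcal L(g,\theta)=r\,\ell(\langle x,\theta\rangle)+(1-r)\,\ell(-\langle x,\theta\rangle),\qquad
\mathcal E_P(\theta)=\mathbb E_P\mathcal L(g,\theta)-\inf_{\theta'}\mathbb E_P\mathcal L(g,\theta').$$
The infimum is unconstrained and need not be attained.

A *rating system* is any rule, possibly randomized, that maps the data to a parameter $\tilde\theta$. The minimax excess loss is
$$\mathfrak M_n=\inf_{\tilde\theta}\ \sup_P\ \mathbb E\,\mathcal E_P(\tilde\theta).$$

**Rating Optimization.** As in Theorem 2 of Dekoninck et al., all parameters have a centered Gaussian prior. We allow any positive definite covariance $\Sigma$, so Polyrating returns
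$$\hat\theta=\arg\min_\theta\ \sum_{i=1}^n\mathcal L(g_i,\theta)+\tfrac12\theta^\top\Sigma^{-1}\theta .$$

The loss depends only on the *margins* $z(\theta)=(\langle x,\theta\rangle)_{x\in\mathcal X}$. These form a $d$-dimensional space $W\subset\mathbb R^{\mathcal X}$. On $W$, define $\|z\|_\Sigma^2=\min\{\theta^\top\Sigma^{-1}\theta:z(\theta)=z\}$. The prior enters our bounds only through the smallest $A\ge1$ such that
$$A^{-1}\|z\|_\infty\le\|z\|_\Sigma\le A\|z\|_\infty\qquad\text{for all }z\in W .$$
Throughout, $C$ denotes a universal constant that may change between occurrences.

## 3 Optimality of Polyrating

We first define the invariant that governs the rate and then state the upper and lower bounds. All proofs are in App. A.

### 3.1 Circuits of a Design

A *circuit* is a probability vector $a$ on $\mathcal X$ with $\sum_xa_xx=0$ whose support is minimal among such vectors. For example, the results "1 beats 2", "2 beats 3" and "3 beats 1", each with weight $1/3$, form a circuit.

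Every linear dependence supported in $\operatorname{supp}a$ is a multiple of $a$. Otherwise, moving $a$ along it would give a nonzero nonnegative dependence with smaller support. In particular, there are finitely many circuits. Define
$$\kappa=\max_{a}\ \max_{\substack{x,y\in\operatorname{supp}a\\ x\ne y}}\frac1{a_x+a_y},\qquad
\rho=\max_a\ \max_{x\in\operatorname{supp}a}\frac1{a_x},\qquad
\gamma=\frac{\kappa}{2\kappa-1},$$
where $a$ ranges over circuits. These numbers depend on the design and not on $P$.

We have $\rho\ge2\kappa\ge2$ and $1/2<\gamma\le1$. If every circuit has two elements, then $\kappa=1$. Otherwise $\kappa\ge3/2$.

### 3.2 Convergence Rates

**Theorem 1 (Distribution-Free Convergence).** *For every finite design, every $P$, every $n\ge2$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all priors $\Sigma$,*
$$\mathcal E_P(\hat\theta)\le C\left(\frac{\rho\,(d+\log(1/\delta))}{n}\right)^{\gamma}
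+C\,\frac{A^2\rho^2N\log(Nn)\log(Nn/\delta)}{n}.$$

The bound is simultaneous in $\Sigma$, so it also covers prior variances selected from a fixed grid by cross-validation.

**Theorem 2 (Lower Bound for All Rating Systems).** *For every finite design with $\kappa>1$ and every $n\ge150\kappa$,*
$$\mathfrak M_n\ge\frac1{2400}\left(\frac\kappa n\right)^{\gamma}.$$
*This holds even if there are no draws and the distribution of $x$ is known to the rating system.*

If $\kappa>1$, then $\gamma<1$ and the second term in Theorem 1 is of lower order. Integrating the tail bound gives, for every finite design with $\kappa>1$,
$$\mathfrak M_n=\Theta\big(n^{-\kappa/(2\kappa-1)}\big).$$
Polyrating attains this rate with any fixed prior and without a logarithmic loss. The proofs use nothing about $\mathcal X$ beyond finiteness and symmetry. They therefore apply to unconstrained, misspecified logistic regression on any finite set of nonzero covariates.

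## 4 Applications

### 4.1 Multivariate Leaderboards

Suppose there are $k$ models and each game belongs to exactly one of $T$ tasks. The rating of model $m$ on task $t$ is $R^m_t=R^m_{\rm base}+\beta^m_t$, and one reference task may have $\beta_t=0$. We call this the *task design*. The case $T=1$ is the ordinary leaderboard, and $T=2$ is the setting of Dekoninck et al.'s theorem.

The vectors $\mathbf R_1,\dots,\mathbf R_T$ vary freely, and the margins are the differences $R_t^i-R_t^j$. A nonnegative dependence is therefore a circulation within each task. The circuits are the uniform distributions on simple directed cycles within one task, including cycles of length two. Hence
$$\kappa=k/2,\qquad\rho=k,\qquad d=T(k-1),\qquad\gamma=\frac{k}{2k-2}.$$

Theorem 1 gives the leading term $(k^2T/n)^\gamma$. A finer argument shows that only one direction per task contributes at leading order. This yields the sharp dependence on $k$ and $T$.

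**Theorem 3 (Minimax Optimality on Leaderboards).** *Consider the task design with $k\ge3$, $T\ge1$ and any prior $\Sigma$. For all $n\ge n_0(k,T,\Sigma)$,*
$$\frac1{4800}\left(\frac{kT}n\right)^{\frac k{2k-2}}\le\mathfrak M_n\le\sup_P\mathbb E\,\mathcal E_P(\hat\theta)\le C\left(\frac{kT}n\right)^{\frac k{2k-2}}.$$
*The first inequality holds for all $n\ge75kT$.*

Theorem 1 also recovers the equivalence of ratings.

**Corollary 1 (Equivalence of Ratings).** *In the task design, suppose that task $t$ has positive probability and that its expected loss has a minimizer $\mathbf R_t^*$, unique up to shifts. Then the Polyrating ratings for task $t$ and its univariate maximum likelihood ratings both converge almost surely to $\mathbf R^*_t$, up to shifts.*

The hypotheses of Dekoninck et al. imply this one, by their Lemma 2. Here nothing is assumed about the fitted ratings or the other tasks, and no model needs to play all the others.

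### 4.2 Restricted Matchmaking

Suppose that only the edges of a given graph may be played. If its longest cycle has length $c\ge3$, then $\kappa=c/2$ and the minimax rate is $n^{-c/(2c-2)}$.

If the graph is a forest, as when every model is compared with one fixed baseline, then $\kappa=1$ and Theorem 1 gives $O(\log^2n/n)$.

### 4.3 Bias Features

A single shared feature can change the exponent. Take $k\ge3$ base ratings and one feature whose difference between the two answers can be any integer in $[-M,M]$. The vectors
$$(e_1-e_2,\,1),\quad(e_2-e_1,\,0),\quad(e_2-e_3,\,-M),\quad(e_3-e_2,\,0)$$
form a circuit with weights proportional to $(M,M,1,1)$. Thus $\kappa\ge M+1$.

A continuous feature whose differences fill an interval around zero contains a rescaled copy of this circuit for every $M$. By Theorem 2, no rating system then has worst-case excess loss $O(n^{-1/2-\varepsilon})$ for any $\varepsilon>0$.

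## 5 Related Work

**Ratings.** Finite-sample theory for the BT model includes minimax bounds that depend on the comparison graph (Shah et al., 2016) and entrywise bounds on general graphs (Li et al., 2022; Han et al., 2026; Yang and Ma, 2026). These results control the error of the ratings themselves. They assume that the model is true, and they depend on connectivity and on the spread of the true ratings. Hamilton et al. (2024) and Tang et al. (2025) study Elo ratings under intransitivity and misspecification.

**Multivariate Rating Systems.** Our estimator and the theorem we strengthen are due to Dekoninck et al. (2025). Li et al. (2026) and Wang et al. (2026) quantify the benefit of sharing data across tasks or judges in low-rank BT models. We impose no model on the preferences.

**Logistic Regression.** The closest work is Hazan et al. (2014). On a parameter ball of radius $D$, the standard upper bounds are $O(D/\sqrt n)$ and $\tilde O(e^Dd/n)$. Hazan et al. prove a lower bound $\Omega(\sqrt{D/n})$ in dimension at least two for $n=O(e^D)$, using covariates that depend on $D$.

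Our lower bound borrows their mechanism, in which frequent examples push the optimum to a region where two rare examples have almost linear loss. In our setting the covariates are fixed, the parameters are unconstrained, and the exponent is determined for each design.

Self-concordance gives $1/n$ rates with distribution-dependent constants (Bach, 2010; Marteau-Ferey et al., 2019). Theorem 2 shows that this dependence is unavoidable, even for three models. Improper predictors can avoid exponential constants (Foster et al., 2018; Mourtada and Gaïffas, 2022), but their predictions do not come from ratings.

**Bernstein Conditions and Circuits.** It is classical that bounding the variance by the power $1/\kappa$ of the excess risk leads to the exponent $\kappa/(2\kappa-1)$ (Tsybakov, 2004; Bartlett and Mendelson, 2006). For the logistic loss with bounded margins, such a condition holds with power one and a constant exponential in the bound (see Alquier et al., 2019).

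Decomposition into circuits is also classical (Rockafellar, 1969), and our $\kappa$ and $\rho$ are relatives of the circuit imbalance measures surveyed by Ekbatani et al. (2022). The new step is that circuits force a Bernstein-type inequality for every distribution, with an optimal exponent (Lemmas 2 and 3).

## 6 Limitations

Our rates describe the worst case. The hard distributions depend on $n$ and are far from the BT model. A fixed distribution with a finite, identifiable optimum eventually has the usual $1/n$ behavior. The remainder in Theorem 1 and the threshold $n_0$ in Theorem 3 are large, so the results are not numerical error bars for current leaderboards.

For general designs with $\kappa>1$ the exponent is sharp, but the leading factors $\kappa^\gamma$ and $(\rho d)^\gamma$ differ. For $\kappa=1$ we have not optimized the logarithms. For continuous features we prove only the negative result of §4.3. Finally, the upper bounds require a Gaussian prior on the base ratings as well as on the modifiers.

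## 7 Conclusion

We strengthened the consistency theorem for Polyrating to a finite-sample guarantee that holds for every distribution of games. The circuits of the rating formula determine the best possible exponent, and MAP estimation with any fixed Gaussian prior attains it. On multi-task leaderboards with at least three models, Polyrating is asymptotically minimax up to a universal constant.

## A Proofs

Encode a game $(x,r)$ as the probability vector $Y$ on $\mathcal X$ with $Y_x=r$ and $Y_{-x}=1-r$. For a probability vector $p$ and $z\in W$, let $L_p(z)=\sum_xp_x\ell(z_x)$. The expected loss is $L_p$ with $p=\mathbb EY$. The average training loss is $L_{\hat p}$, where $\hat p$ is the sample mean of $Y$.

For real $z,z'$, define $\Psi(z,z')$ by
$$\ell(z')-\ell(z)=\sigma(-z)\big[\Psi(z,z')-(z'-z)\big].\tag{1}$$
Since $\ell'(u)=-\sigma(-u)$,
$$\Psi(z,z')=\int_z^{z'}\frac{e^u-e^z}{1+e^u}\,du .$$
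Convexity of $\ell$ and $-1\le\ell'\le0$ give
$$0\le\sigma(-z)\Psi(z,z')\le|z'-z|.\tag{2}$$

For $y\ge0$, let $h(y)=\int_0^y(1-e^{-u})\,du=y-1+e^{-y}$. This function is convex and increasing. It satisfies $h(y)\ge y^2/(2+y)$, because $e^{-y}\ge(2-y)/(2+y)$.

### A.1 Upper Bound

The proof of Theorem 1 rests on four lemmas.

**Lemma 1 (Growth of the Loss).** *For all real $z,z'$ and all $v\ge z$,*
$$\Psi(z,z')\ge\sigma(v)\,h\big((z'-v)_+\big),\qquad\Psi(z,z')\ge\sigma(z)\,h(|z'-z|).$$

*Proof.* For $u\ge v\ge z$, the integrand equals $\sigma(u)(1-e^{z-u})$, which is at least $\sigma(v)(1-e^{v-u})$. This proves the first inequality, and the second when $z'\ge z$. If $z'<z$, then
$$\Psi(z,z')=\int_{z'}^z\frac{e^z-e^u}{1+e^u}\,du\ge\int_{z'}^z\frac{e^z-e^u}{1+e^z}\,du=\sigma(z)h(z-z').\qquad\square$$

**Lemma 2 (A Single Circuit).** *Let $a$ be a circuit, $z,z'\in W$ and $\Delta=z'-z$. Put*
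$$\varphi=\Big(\sum_xa_x(1+e^{z_x})\Big)^{-1},\qquad\tau=\frac12\sum_xa_x|\Delta_x|,\qquad\bar\Psi=\sum_xa_x\Psi(z_x,z_x'),\qquad F=\varphi\bar\Psi .$$

*(a) If at most one $x\in\operatorname{supp}a$ has $z_x<-s$, then $\bar\Psi\ge\sigma(-s)h(\tau)$.*

*(b) If $S\subset\operatorname{supp}a$ has weight $w=\sum_{x\in S}a_x$, then $\sum_{x\in S}a_x(-z_x)\le(1-w)\log(1/\varphi)+w$.*

*(c) $F\ge\frac14h(\tau/2)\min\{\varphi,(\varphi e^{\tau/2})^\kappa\}$.*

*(d) $\varphi\tau^2\le32F^{1/\kappa}+(32+8\tau)F$.*

*Proof.* We have $\sum a_xz_x=\sum a_x\Delta_x=0$. Hence $\sum a_x(\Delta_x)_+=\sum a_x(-\Delta_x)_+=\tau$.

(a) The exceptional element, if there is one, contributes at most $\tau$ to $\sum a_x|\Delta_x|=2\tau$. The others therefore contribute at least $\tau$. Apply the second inequality of Lemma 1 to them. Then apply Jensen's inequality to $h$, assigning the value $0$ to the exceptional element.

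(b) The case $w=1$ is immediate. Otherwise, Jensen's inequality gives
$$\sum_{x\in S}a_x(-z_x)=\sum_{x\notin S}a_xz_x\le(1-w)\log\frac{\sum_{x\notin S}a_xe^{z_x}}{1-w}\le(1-w)\log\frac1\varphi+w .$$
The last step uses $-(1-w)\log(1-w)\le w$.

(c) Let $\Lambda=\log(1/\varphi)>0$, and define $s\ge1$ by
$$\Lambda+s-1=\max\{\Lambda,\ \kappa(\Lambda-\tau/2)\}.$$
Since $1+e^s\le4e^{s-1}$,
$$\varphi\,\sigma(-s)\ge\tfrac14e^{-(\Lambda+s-1)}=\tfrac14\min\{\varphi,(\varphi e^{\tau/2})^\kappa\}.$$
It thus suffices to show that $\bar\Psi\ge\sigma(-s)h(\tau/2)$.

Let $S=\{x\in\operatorname{supp}a:z_x<-s\}$. If $|S|\le1$, use (a). Otherwise $S$ has weight $w\ge1/\kappa$, by the definition of $\kappa$. With $v_x=\max\{z_x,-s\}$, part (b) gives
$$\sum_xa_x(v_x-z_x)=\sum_{x\in S}a_x(-s-z_x)\le\Lambda-w(\Lambda+s-1)\le\tau/2 .$$
Therefore $\sum a_x(z'_x-v_x)_+\ge\tau-\tau/2$. The first inequality of Lemma 1 and Jensen's inequality now give $\bar\Psi\ge\sigma(-s)h(\tau/2)$.

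(d) We have $\frac14h(\tau/2)\ge\tau^2/(32+8\tau)$. If the minimum in (c) equals $\varphi$, this gives $\varphi\tau^2\le(32+8\tau)F$.

Otherwise, put $y=\tau^2e^{-\tau/2}/32\le1$. Since $e^{\tau/2}\ge1+\tau/4$, we have $\tau^2/(32+8\tau)\ge y\ge y^\kappa$. Thus $F\ge(\varphi e^{\tau/2}y)^\kappa=(\varphi\tau^2/32)^\kappa$. $\square$

If all entries of $p$ are positive, then $L_p$ is strictly convex on $W$. It is also coercive, because $\ell(u)+\ell(-u)\ge|u|$. It therefore has a unique minimizer.

**Lemma 3 (Bernstein Inequality for Every Distribution).** *Let $p$ be a positive probability vector, let $z$ minimize $L_p$ on $W$, and put $f_x=p_x\sigma(-z_x)$.*

*(a) There are at most $N$ circuits $a^j$ and numbers $\lambda_j>0$ such that $f=\sum_j\lambda_ja^j$. Moreover, $\lambda_j\le\varphi_j$, where $\varphi_j$ is the quantity in Lemma 2 for $a^j$ and $z$. Every $x$ lies in one of these circuits with $\lambda_j\ge f_x/N$.*

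*(b) For $\Delta\in W$ and $F=L_p(z+\Delta)-L_p(z)$, we have $F=\sum_xf_x\Psi(z_x,z_x+\Delta_x)$ and*
$$\sum_xf_x\Delta_x^2\le128\rho\big(F^{1/\kappa}+(1+\|\Delta\|_\infty)F\big).$$

*Proof.* (a) Optimality of $z$ means that $\sum_xf_xx=0$. Choose a circuit within the support of $f$, and subtract the largest multiple that keeps $f$ nonnegative. The support shrinks, so repeating this reaches zero within $N$ steps.

The numbers $\pi_j=\lambda_j/\varphi_j$ satisfy
$$\sum_j\pi_j=\sum_xf_x(1+e^{z_x})=\sum_xp_x=1 .$$
Hence $\lambda_j\le\varphi_j$. The last claim follows from $f_x=\sum_j\lambda_ja^j_x$ and $a_x^j\le1$.

(b) The formula for $F$ follows from (1) and $\sum f_x\Delta_x=0$. Let $F_j$ and $\tau_j$ be the quantities in Lemma 2 for $a^j$. Then $F=\sum_j\pi_jF_j$, and
$$\sum_xa^j_x\Delta_x^2\le\rho\sum_x(a^j_x\Delta_x)^2\le4\rho\tau_j^2 .$$
By Lemma 2(d),
$$\sum_xf_x\Delta_x^2\le4\rho\sum_j\pi_j\varphi_j\tau_j^2\le4\rho\sum_j\pi_j\big(32F_j^{1/\kappa}+(32+8\tau_j)F_j\big).$$
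The claim follows from $\tau_j\le\|\Delta\|_\infty/2$ and concavity of $y\mapsto y^{1/\kappa}$. $\square$

The next lemma takes the place of a boundedness assumption.

**Lemma 4 (Near-Optimal Margins Are Logarithmic).** *Let $p$ be any probability vector and $0<\varepsilon\le1/2$. Put $p^\varepsilon_x=(1-\varepsilon)p_x+\varepsilon/N$ and $b(\varepsilon)=\rho\log(2N^2/\varepsilon)$. The minimizer $z^\varepsilon$ of $L_{p^\varepsilon}$ satisfies*
$$\|z^\varepsilon\|_\infty\le b(\varepsilon),\qquad L_p(z^\varepsilon)\le\inf_WL_p+2\varepsilon b(\varepsilon).$$

*Proof.* Apply Lemma 3(a) to $p^\varepsilon$. If $z^\varepsilon_x<0$, then $f_x\ge\varepsilon/(2N)$, so $x$ lies in a circuit with $\varphi_j\ge\varepsilon/(2N^2)$. Lemma 2(b) with $S=\{x\}$ gives
$$-z^\varepsilon_x\le(\rho-1)\log(2N^2/\varepsilon)+1\le b(\varepsilon)-\log2,$$
where we used $2N^2/\varepsilon\ge16$. Since $z^\varepsilon_{-x}=-z^\varepsilon_x$, both $|z_x^\varepsilon|$ and $\ell(z^\varepsilon_x)$ are at most $b(\varepsilon)$ for every $x$.

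Let $\bar L(z)=N^{-1}\sum_x\ell(z_x)$ and $\Phi(\varepsilon)=\min_W\big[(1-\varepsilon)L_p+\varepsilon\bar L\big]$. Symmetry and convexity give $\bar L\ge\log2$, while evaluating at zero gives $\Phi(\varepsilon)\le\log2$. It follows that $L_p(z^\varepsilon)\le\Phi(\varepsilon)$.

Evaluating at $z^{\varepsilon/2}$ gives
$$\Phi(\varepsilon)\le\Phi(\varepsilon/2)+\tfrac\varepsilon2\,b(\varepsilon/2).$$
Evaluating at any fixed point of $W$ shows that $\limsup_{\varepsilon\to0}\Phi(\varepsilon)\le\inf L_p$. Iterating,
$$\Phi(\varepsilon)-\inf L_p\le\sum_{i\ge1}2^{-i}\varepsilon\big(b(\varepsilon)+i\rho\log2\big)=\varepsilon\big(b(\varepsilon)+\rho\log4\big)\le2\varepsilon b(\varepsilon).\qquad\square$$

*Proof of Theorem 1.* Let $p=\mathbb EY$, $\tilde p=p^{1/n}$, $z=z^{1/n}$ and $b=b(1/n)$. Put $q_x=\sigma(-z_x)$ and $f_x=\tilde p_xq_x$. These objects are deterministic and do not depend on $\Sigma$. Let
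$$\hat z=z(\hat\theta),\qquad\Delta=\hat z-z,\qquad\Psi_x=\Psi(z_x,\hat z_x),\qquad F=L_{\tilde p}(\hat z)-L_{\tilde p}(z).$$

**Step 1: the size of the fitted margins.** The vector $\hat z$ minimizes $nL_{\hat p}+\frac12\|\cdot\|_\Sigma^2$ on $W$. Compare it with the point given by Lemma 4 for $\hat p$ and $\varepsilon=1/n$. This yields $\|\hat z\|^2_\Sigma\le4b+A^2b^2\le4A^2b^2$. Thus, for every dataset,
$$\|\hat z\|_\infty\le2A^2b,\qquad\|\Delta\|_\infty\le B:=3A^2b .$$
The function $\ell$ is 1-Lipschitz and $\|p-\tilde p\|_1\le2/n$. Together with Lemma 4, this gives
$$\mathcal E_P(\hat\theta)\le F+\frac{2B+2b}n.\tag{3}$$

**Step 2: concentration.** Put $u_0=\log(3/\delta)$, $u=\log(3N/\delta)$ and $H=\{x:p_x\ge8u/n\}$. In $\mathbb R^H$, with the Euclidean norm, define
$$\xi=\Big(\frac{\hat p_x-p_x}{\sqrt{p_x}}\Big)_{x\in H},\qquad U=\big\{(\sqrt{p_x}\,q_x\Delta'_x)_{x\in H}:\Delta'\in W\big\}.$$
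Let $\Pi$ be the orthogonal projection onto $U$. Its rank is at most $d$.

For a unit vector $y$, Jensen's inequality gives
$$\mathbb E\Big(\sum_{x\in H}\frac{y_xY_x}{\sqrt{p_x}}\Big)^2\le\mathbb E\sum_{x\in H}\frac{Y_xy_x^2}{p_x}=1 .$$
Consequently, every deterministic orthogonal projection $\Pi'$ satisfies
$$\mathbb E\|\Pi'\xi\|^2\le\operatorname{rank}(\Pi')/n.\tag{4}$$

Let $G$ be the event that
$$\hat p_x\ge p_x/2\ \text{ for all }x\in H,\qquad\sum_{x\notin H}\hat p_x\le\frac{17Nu}n,\qquad\|\Pi\xi\|\le4\sqrt{\frac{d+u_0}n}.$$
We show that each condition fails with probability at most $\delta/3$.

For the first, use the Chernoff bound $\mathbb P(\hat p_x<p_x/2)\le e^{-np_x/8}$ and a union bound.

For the second, $S=n\sum_{x\notin H}\hat p_x$ is a sum of independent $[0,1]$ variables with $\mathbb ES\le8Nu$. Hence $\mathbb Ee^S\le e^{16Nu}$, and Markov's inequality applies.

For the third, we use a standard consequence of Bousquet's (2002) inequality. Let $\zeta_i$ be i.i.d. centered random vectors with $\|\zeta_i\|\le M$ and $\mathbb E\langle y,\zeta_i\rangle^2\le1$ for all unit $y$. Then, with probability at least $1-e^{-u_0}$,
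$$\Big\|\sum_{i=1}^n\zeta_i\Big\|\le2\,\mathbb E\Big\|\sum_{i=1}^n\zeta_i\Big\|+\sqrt{2nu_0}+\tfrac43Mu_0 .$$
The vector $n\Pi\xi$ is such a sum, with $M=2\sqrt{n/(8u)}$. Its expected norm is at most $\sqrt{nd}$ by (4). Since $u_0\le u$, the third condition follows.

Thus $\mathbb P(G)\ge1-\delta$, and $G$ does not depend on $\Sigma$.

**Step 3: the basic inequality.** Work on $G$. Compare the MAP objective at $\hat z$ and at $z$. By (1) and $\sum\tilde p_xq_x\Delta_x=0$,
$$\sum_x\hat p_xq_x\Psi_x\le\sum_x(\hat p_x-\tilde p_x)q_x\Delta_x+\frac{A^2b^2}{2n}.$$
By (2), $0\le q_x\Psi_x\le B$. Therefore
$$F=\sum_x\tilde p_xq_x\Psi_x\le2\sum_x\hat p_xq_x\Psi_x+\frac{(8Nu+1)B}n .$$
Let $v=(\sqrt{p_x}q_x\Delta_x)_{x\in H}\in U$. Replacing $\tilde p$ by $p$ and separating the terms outside $H$ gives
$$\sum_x(\hat p_x-\tilde p_x)q_x\Delta_x\le\langle\xi,v\rangle+\frac{(25Nu+2)B}n .$$
These three inequalities combine to
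$$F\le2\langle\xi,v\rangle+Q,\qquad Q:=\frac{CB(Nu+b)}n.\tag{5}$$

**Step 4: solving the inequality.** Since $p\le2\tilde p$ and $q_x\le1$, Lemma 3(b) gives
$$\|v\|^2\le2\sum_xf_x\Delta_x^2\le256\rho\,(F^{1/\kappa}+2BF).$$
Suppose that $F\le2\alpha\|v\|+Q'$ for some $\alpha,Q'\ge0$. Then
$$F\le32\alpha\sqrt\rho\,F^{1/(2\kappa)}+32\alpha\sqrt{2\rho BF}+Q'.$$
One of these three terms is at least $F/3$. We obtain the implication
$$F\le2\alpha\|v\|+Q'\quad\Longrightarrow\quad F\le C(\rho\alpha^2)^\gamma+C\rho B\alpha^2+3Q'.\tag{6}$$

Since $v\in U$, inequality (5) allows us to take $\alpha=4\sqrt{(d+u_0)/n}$ and $Q'=Q$. Insert the result into (3), and use $d+u_0\le2Nu$ and $b\le2\rho\log(Nn)$. This proves the theorem. $\square$

### A.2 Lower Bound

We construct two distributions that are hard to distinguish and have no common near-optimal rating.

**Lemma 5 (Two Hard Distributions).** *Let $\kappa>1$, and let $a$ be a circuit attaining the maximum in the definition of $\kappa$. For every $0<\varepsilon\le1/3300$, there are distributions $P^+,P^-$ on $\operatorname{supp}a\times\{0,1\}$, with the same marginal for $x$, such that*
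$$\mathrm{KL}(P^+\|P^-)\le\frac{11\varepsilon}\kappa,\qquad\mathcal E_{P^+}(\theta)+\mathcal E_{P^-}(\theta)\ge\frac{\varepsilon^\gamma}{10e}\quad\text{for all }\theta .$$

*Proof.* List the support as $x_1,\dots,x_c$, with $w:=a_1+a_2=1/\kappa$. Then $c\ge3$ and $\kappa\ge3/2$. By minimality, the support contains no pair $\pm x$. For $s\ge\log3$, put
$$\mu=\frac{s+\kappa}{\kappa-1},\qquad\phi=\frac1{2w+(1-w)(1+e^\mu)}\ge\frac{e^{-\mu}}2 .$$
At $s=\log3$ we have $e^\mu\le9e^3$, so $\phi e^{-2s}\ge1/(162e^3)>1/3300$. Also, $\phi e^{-2s}\to0$ as $s\to\infty$. We can therefore choose $s$ with $\phi e^{-2s}=\varepsilon$.

Define margins on the support by
$$z^+=(-s,\ -s-1/a_2,\ \mu,\dots,\mu),\qquad z^-=(-s-1/a_1,\ -s,\ \mu,\dots,\mu).$$
Both satisfy $\sum_ia_iz_i^\pm=-ws-1+(1-w)\mu=0$. Up to scaling, $a$ is the only linear dependence among the $x_i$. Hence both vectors are realized by parameters.

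Under $P^\pm$, draw $x_i$ with probability $m_i$, and then set $r=1$ with probability $r_i^\pm$, where
$$(m_i,r_i^\pm)=\begin{cases}\big(2\phi a_i,\ \tfrac12+\sigma(z_i^\pm)\big),&i=1,2,\\[2pt] \big(\phi a_i(1+e^\mu),\ 1\big),&i\ge3 .\end{cases}$$
The $m_i$ sum to one.

For $i=1,2$, we have $r_i^\pm\in[1/2,3/4]$ and $|r_i^+-r_i^-|\le e^{-s}$. Bounding each Bernoulli KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P^+\|P^-)\le2\phi w\cdot\tfrac{16}3e^{-2s}\le11\varepsilon/\kappa .$$

At $z^\pm$, the derivative of the expected loss in the $i$th margin is $m_i(\sigma(z_i^\pm)-r_i^\pm)=-\phi a_i$. This gradient is orthogonal to all realizable margins, so $z^\pm$ is optimal for $P^\pm$. Put $z'_i=\langle x_i,\theta\rangle$. By (1) and $\ell(-u)=\ell(u)+u$,
$$\mathcal E_{P^\pm}(\theta)=\sum_im_i\sigma(-z_i^\pm)\Psi(z^\pm_i,z'_i)\ge\phi\sum_ia_i\Psi(z_i^\pm,z_i')\ge\phi\,\sigma(-s)h(\tau^\pm).$$
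Here $\tau^\pm=\frac12\sum_ia_i|z_i'-z_i^\pm|$, and the last step is Lemma 2(a).

The triangle inequality gives $\tau^++\tau^-\ge\frac12\sum_ia_i|z_i^+-z_i^-|=1$. Thus
$$\mathcal E_{P^+}(\theta)+\mathcal E_{P^-}(\theta)\ge2\phi\,\sigma(-s)h(1/2)\ge\phi e^{-s}/10 .$$
Finally, $\phi^{\kappa-1}e^s\ge2^{-(\kappa-1)}e^{-\kappa}\ge e^{-(2\kappa-1)}$. Therefore
$$\phi e^{-s}=(\phi e^{-2s})^\gamma\,(\phi^{\kappa-1}e^s)^{1/(2\kappa-1)}\ge\varepsilon^\gamma/e .\qquad\square$$

*Proof of Theorem 2 and of the lower bound in Theorem 3.* We use Assouad's (1983) method. For Theorem 2, set $T=1$ and take any circuit attaining $\kappa$. For Theorem 3, take a directed cycle through all $k$ models in each of the $T$ tasks.

Assume that $n\ge150\kappa T$, and apply Lemma 5 to each circuit with $\varepsilon=\kappa T/(22n)$. This gives distributions $P_t^\pm$. For $\omega\in\{+,-\}^T$, let $P_\omega=T^{-1}\sum_tP_t^{\omega_t}$. Margins in different tasks vary freely, so
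$$\mathcal E_{P_\omega}(\theta)=\frac1T\sum_t\mathcal E_{P_t^{\omega_t}}(\theta).$$

Suppose that $\omega$ and $\omega'$ differ only in coordinate $t$, with $\omega_t=+$. The KL divergence between the two laws of the dataset is at most $(n/T)\cdot11\varepsilon/\kappa=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Integrating the separation in Lemma 5 against the minimum of the two laws gives, for any rating system,
$$\mathbb E_\omega\,\mathcal E_{P_t^+}(\tilde\theta)+\mathbb E_{\omega'}\,\mathcal E_{P_t^-}(\tilde\theta)\ge\frac{\varepsilon^\gamma}{20e}.$$
Averaging over $\omega$ and $t$ yields
$$\mathfrak M_n\ge\frac{\varepsilon^\gamma}{40e}\ge\frac1{2400}\Big(\frac{\kappa T}n\Big)^\gamma .$$
All $P_\omega$ have the same marginal for $x$ and no draws. This proves Theorem 2. Setting $\kappa=k/2$ gives the lower bound in Theorem 3. $\square$

### A.3 Multivariate Leaderboards

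*Proof of the upper bound in Theorem 3.* Keep the notation from the proof of Theorem 1, with $\delta=n^{-2}$. Put
$$\nu=\frac1{k-1},\qquad\eta=\frac{\nu}{4\kappa},\qquad\text{so that}\qquad\gamma=\kappa\nu=\frac{1+\nu}2 .$$
In this proof, $\lesssim$ hides powers of $\log n$ and constants depending on $k,T,\Sigma$, but nothing depending on $P$. We always have $\|\Delta\|_\infty\le B\lesssim1$. On $G$, Step 4 gives $F\lesssim n^{-\kappa\nu}$.

We will show that, on $G$, the vector $v$ is close to a deterministic subspace of dimension at most $T$.

**Step 1: errors along a cycle.** Take the decomposition $f=\sum_j\lambda_ja^j$ from Lemma 3(a). Fix one of its cycles, with length $c$ and coefficient $\lambda\le1$. Order its elements so that $z_{(1)}\le\dots\le z_{(c)}$, breaking ties in a fixed way.

Lemma 2(b), applied to the first $i$ elements, gives
$$-z_{(i)}\le(c/i-1)\log(1/\lambda)+1 .$$
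By Lemma 1 and Lemma 3(b),
$$F\ge\frac\lambda c\,\sigma(z_{(i)})\,h(|\Delta_{(i)}|)\ge\frac{\lambda^{c/i}\Delta_{(i)}^2}{2ec\,(2+B)}.$$
The errors sum to zero around the cycle, so $|\Delta_{(1)}|\le\sum_{i\ge2}|\Delta_{(i)}|$. Hence, on $G$,
$$\Delta_{(i)}^2\lesssim n^{-\kappa\nu}\lambda^{-c/\max\{i,2\}}\qquad(1\le i\le c).\tag{7}$$

**Step 2: accurately estimated margins.** Call $x$ *large* if $f_x\ge n^{-\nu+\eta}$, and *small* if $f_x<n^{-\nu-\eta}$. Call a cycle of the decomposition *active* if $\lambda_j\ge n^{-\nu-\eta}/N$. By Lemma 3(a), every element that is not small lies in an active cycle.

Let $Z$ be the deterministic set consisting of:

- all large elements;
- all elements of active cycles of length less than $k$;
- the elements $(3),\dots,(k)$ of each active cycle of length $k$.

A large $x$ lies in a cycle with $\lambda\ge f_x/N$, so (7) gives $\Delta_x^2\lesssim n^{-\kappa\nu}f_x^{-\kappa}$. Thus, for large $x$,
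$$\Delta_x^2\lesssim n^{-\kappa\eta},\qquad f_x\Delta_x^2\lesssim n^{-\nu-(\kappa-1)\eta}.\tag{8}$$

For the other two kinds of element, $c/\max\{i,2\}\le\max\{(k-1)/2,\,k/3\}=\kappa-\frac12$. Then (7) gives
$$\Delta_x^2\lesssim n^{-\kappa\nu+(\nu+\eta)(\kappa-1/2)}\le n^{-\kappa\eta}.$$
Therefore $\max_{x\in Z}\Delta_x^2\lesssim n^{-\kappa\eta}$ on $G$.

**Step 3: one direction per task.** Let $W_0=\{\Delta'\in W:\Delta'|_Z=0\}$, and define
$$U_0=\big\{(\sqrt{p_x}\,q_x\Delta'_x\,\mathbf 1\{x\text{ is not small}\})_{x\in H}:\Delta'\in W_0\big\}.$$
If a task has no active cycle of length $k$, all its elements that are not small belong to $Z$. Such a task contributes nothing to $U_0$. If a task has an active cycle of length $k$, then $Z$ contains $k-2$ edges of that cycle. These impose $k-2$ independent constraints on the task's $(k-1)$-dimensional space of margins. Hence $\dim U_0\le T$.

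The restriction map $W\to\mathbb R^Z$ has a linear right inverse on its image, and there are only finitely many possible sets $Z$. On $G$, we can therefore write $\Delta=\Delta^0+\Delta^1$ with
$$\Delta^0\in W_0,\qquad\Delta^1|_Z=\Delta|_Z,\qquad\|\Delta^1\|_\infty^2\lesssim n^{-\kappa\eta}.$$
Comparing $v$ with the element of $U_0$ defined by $\Delta^0$ gives
$$\operatorname{dist}(v,U_0)^2\le2\sum_{x\text{ small}}f_x\Delta_x^2+2\sum_{x\text{ not small}}f_x(\Delta^1_x)^2 .$$
The small elements contribute $\lesssim n^{-\nu-\eta}$. The large elements belong to $Z$ and are covered by (8). The remaining elements contribute $\lesssim n^{-\nu+\eta-\kappa\eta}$. Since $\kappa-1\ge1/2$,
$$\operatorname{dist}(v,U_0)\lesssim n^{-\nu/2-\eta/4}\qquad\text{on }G.\tag{9}$$

**Step 4: taking expectations.** Let $\Pi_0$ be the orthogonal projection onto $U_0$. Then
$$\langle\xi,v\rangle\le\|\Pi_0\xi\|\,\|v\|+\|\xi\|\operatorname{dist}(v,U_0).$$
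By (5), on $G$ we may apply (6) with $\alpha=\|\Pi_0\xi\|$ and $Q'=Q+2\|\xi\|\operatorname{dist}(v,U_0)$.

By (4), $\mathbb E\alpha^2\le T/n$ and $\mathbb E\|\xi\|\le\sqrt{N/n}$. Together with (9), the latter gives
$$\mathbb E[Q'\mathbf 1_G]\lesssim n^{-1}+n^{-\gamma-\eta/4}.$$
The complement of $G$ has probability at most $n^{-2}$, and $\mathcal E_P(\hat\theta)\le B+\log2$ for every dataset. Now use (3), (6), Jensen's inequality and $\rho=k$. Since $\gamma<1$,
$$\sup_P\mathbb E\,\mathcal E_P(\hat\theta)\le C(kT/n)^\gamma+o(n^{-\gamma}),$$
where the last term depends only on $k,T,\Sigma$ and $n$. For $n\ge n_0(k,T,\Sigma)$ it is at most the first term. $\square$

*Proof of Corollary 1.* Theorem 1 with $\delta=n^{-2}$ and the Borel-Cantelli lemma give $\mathcal E_P(\hat\theta)\to0$ almost surely. This excess loss is the probability-weighted sum of the nonnegative excess losses of the tasks. The excess loss of task $t$ therefore tends to zero.

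Center all rating vectors for that task, and fix $\varepsilon>0$. Within the centered vectors, consider the sphere of radius $\varepsilon$ around $\mathbf R_t^*$. By compactness and uniqueness of the minimizer, the expected loss on this sphere exceeds its minimum by at least a fixed positive amount. By convexity, the same holds outside the sphere. The Polyrating ratings thus eventually lie inside it.

By the strong law of large numbers for the finitely many outcome frequencies, the task's average training loss converges uniformly on the enclosed ball, almost surely. Eventually it is larger everywhere on the sphere than at $\mathbf R^*_t$. By convexity, its centered minimizers then exist and lie inside the sphere as well. $\square$
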